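# Nearly Supermodular Price Optimization via Network Flow and Semidefinite Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies profit maximization for $M$ products with $K$ candidate prices each, under an additive demand model. Ito and Fujimaki showed that one minimum cut solves the problem when all products are substitutes, and that otherwise it loses at most half the total weight of the complementary effects. That weight can be large even when the profit is uniformly close to a supermodular function. We give a polynomial-time algorithm that retains their guarantees and also bounds the loss in terms of $\delta$, the least range of the difference between the profit and an arbitrary supermodular function. The loss is at most $2.3\,\delta$ for linear cross effects and at most $2.3(K-1)^2\delta$ in general, for any number of products. If the comparison function must also come from an additive model, a factor $22\sqrt K$ suffices. Semidefinite programming repairs the model, and one minimum cut then gives the prices and a certificate. Assuming the Unique Games Conjecture and P ≠ NP, the factor 2.3 cannot be reduced below 1, and certified bounds require a factor $\Omega(\sqrt{K/\log K})$.

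## 1 Introduction

A retailer who changes one price also changes the sales of other products. Regression can estimate these cross effects for large assortments, but choosing the best prices under the fitted model is NP-hard in general.

Ito and Fujimaki [13] identified an important tractable case. If all products are substitutes, the profit is supermodular and a minimum cut maximizes it. For other instances they linearize the complementary terms and prove an additive error of at most $W/2$, where $W$ is the total weight of those terms. Fitted models often need this second guarantee: about 38% of the pairs in their retail experiment were complementary. However, $W$ charges each such pair separately and ignores cancellation. Cross effects of unit size and mixed sign can make $W$ of order $M^2$ while moving the profit by only $O(M^{3/2})$.

We aim at a guarantee that depends on how far the profit as a whole is from supermodularity, and we make two contributions. The first is an algorithm whose error is at most $W/2$ and also at most a multiple of that distance. The multiple is 2.3 for linear cross effects and depends only on $K$ in general. The nearby supermodular function is unknown to the algorithm and may have interactions of every order. The second is a set of examples and lower bounds. They show that the improvement over [13] can be of order $\sqrt M$ and that, under the complexity assumptions above, the linear case is optimal up to the constant. Our algorithm solves semidefinite programs (SDPs) before its minimum cut, so the gain is in accuracy and comes at a higher computational cost.

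## 2 Literature review

The closest work is [13], whose exact algorithm is related to the cut constructions for ordered labels in [12, 21]. For additive demand, there is also an SDP relaxation [14], and Cohen, Kalas and Perakis [7] give parametric bounds for integer programming approximations. SDPs for continuous pricing of substitutes are studied in [5]. Replacing an objective by a submodular surrogate is a standard idea [4, 9], and Ramalingam et al. [19] fit a nearest cut-representable function to a small clique. We know of no earlier bound on the pricing error that is proportional to the uniform distance to supermodularity with a factor independent of $M$.

For general set functions on $n$ elements, El Halabi and Jegelka [8] minimize a submodular function to error $O(n\varepsilon)$ from values accurate to $\varepsilon$. Chierichetti, Dasgupta and Kumar [6] obtain error $O(n^2\varepsilon)$ when the submodular inequalities hold up to $\varepsilon$. These results need only function values. Ours uses the pairwise form of the observed profit to remove the dependence on the number of products.

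Our tools are classical. Diagonal bounds on quadratic forms are standard in SDP [18]. The Gaussian comparison in Lemma 4 is the supermodular form [17] of Slepian's inequality [22]. Bounding the nonlinear part of Gaussian rounding by the SDP optimum itself is an idea from proofs of Grothendieck's inequality [20, 1]. Guédon and Vershynin [11] used that inequality to prove that SDPs tolerate noise, as we do in Proposition 6. The new step is to join the Gaussian comparison to the rounding argument through complementary slackness. This lets a pairwise surrogate compete with every supermodular function.

## 3 Price optimization and distance to supermodularity

Let $M,K\ge2$. Product $i$ has cost $c_i$ and candidate prices $\mathcal P_i=\{P_{i1}<\dots<P_{iK}\}$. As in [13], demand and gross profit on $\mathcal P=\prod_i\mathcal P_i$ are

$$q_i(\mathbf p)=g_i+\sum_{j=1}^M f_{ij}(p_j),\qquad \ell(\mathbf p)=\sum_{i=1}^M(p_i-c_i)q_i(\mathbf p), \tag{1}$$

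where $g_i$ collects the external variables. All data are rational, and the $f_{ij}$ are arbitrary functions given by tables. Write $\ell^*=\max_{\mathcal P}\ell$.

A function $F$ on $\mathcal P$ is *supermodular* if $F(\mathbf p)+F(\mathbf p')\le F(\mathbf p\vee\mathbf p')+F(\mathbf p\wedge\mathbf p')$ for all $\mathbf p,\mathbf p'$. It is *separable* if it is a sum of functions of single prices. We write "sep" for an unspecified separable function. The *substitute-goods property* says that $f_{ij}$ is non-decreasing for all $i\ne j$, and it makes $\ell$ supermodular [13, Proposition 2]. The error bound of [13, Proposition 3] is $W/2$, where

$$W=\sum_{i\ne j}(P_{iK}-P_{i1})\sum_{k<K}\max\{0,\ f_{ij}(P_{jk})-f_{ij}(P_{j,k+1})\} \tag{2}$$

is the quantity denoted there by $\mathbf 1^\top A^+\mathbf 1$.

**Definition 1** (Distance to Supermodularity). Let $\operatorname{osc}G=\max_{\mathcal P}G-\min_{\mathcal P}G$, and set

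$$\delta=\inf\{\operatorname{osc}(\ell-F)\mid F:\mathcal P\to\mathbb R\text{ is supermodular}\}.$$

Let $\delta_{\rm add}\ge\delta$ be the same infimum restricted to supermodular functions of the form $\mathrm{sep}+\sum_{i\ne j}p_if^0_{ij}(p_j)$.

The restricted class contains the profit of every model (1) with the substitute-goods property.

Let $T$ be the least integer such that each product $j$ has breakpoints $P_{j1}=\tau_{j0}<\dots<\tau_{jT}=P_{jK}$ in $\mathcal P_j$ for which every $f_{ij}$ with $i\ne j$ is affine on each set $\mathcal P_j\cap[\tau_{j,t-1},\tau_{jt}]$. Such breakpoints are found by scanning for changes of slope and adding further candidates where necessary. Always $T\le K-1$. Linear cross effects give $T=1$, whatever the candidate prices and the own-price effects $f_{ii}$.

Our main result is the following.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, for every instance of (1), returns $\hat{\mathbf p}\in\mathcal P$ and a number $U\ge\ell^*$ with*

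$$U-\ell(\hat{\mathbf p})\le\min\Big\{\tfrac12W,\ \ 2.3\,T^2\delta,\ \ 22\sqrt K\,\delta_{\rm add}\Big\}. \tag{3}$$

The first term recovers both guarantees of [13], since $W=0$ for substitutes. The second gives robustness to estimation error. Suppose that the true profit $F$ is supermodular, of any functional form, and that the fitted profit satisfies $|\ell-F|\le\varepsilon$ on $\mathcal P$. Then $\delta\le2\varepsilon$, and hence

$$\max F-F(\hat{\mathbf p})\le 2\varepsilon+\ell^*-\ell(\hat{\mathbf p})\le(2+4.6\,T^2)\,\varepsilon .$$

This holds however many pairs the fitted model classifies as complementary.

## 4 Network flow algorithm with semidefinite repair

### 4.1 Minimum cut for a repaired profit

Call a function *pairwise* if it is a sum of tabulated functions of at most two prices. For such a function $G$, let $\Delta^{ij}_{kl}G$ be its mixed second difference for the steps $P_{ik}\to P_{i,k+1}$ and $P_{jl}\to P_{j,l+1}$, where $i\ne j$. This number does not depend on the other prices. With $x_{ik}=1$ if $p_i>P_{ik}$ and $x_{ik}=0$ otherwise, telescoping gives

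$$G=(\text{affine in }\mathbf x)+\sum_{i<j}\sum_{k,l<K}(\Delta^{ij}_{kl}G)\,x_{ik}x_{jl}. \tag{4}$$

Thus $G$ is supermodular exactly when all its mixed differences are non-negative.

A *repair* is a pairwise function $\rho$, together with numbers $a,b$, such that $\ell+\rho$ is supermodular and $-a\le\rho\le b$ on $\mathcal P$. Its *width* is $a+b$.

**Proposition 3.** *Given a repair, one minimum cut yields $\hat{\mathbf p}$ and $U$ with $\ell^*\le U\le\ell(\hat{\mathbf p})+a+b$.*

The bound of [13] corresponds to the following repair. Let $h_{ij}$ be the cumulative decrease of $f_{ij}$ along $\mathcal P_j$, shifted so that its range is centered at zero. Put

$$\rho(\mathbf p)=\sum_{i\ne j}\Big(p_i-\frac{P_{i1}+P_{iK}}2\Big)h_{ij}(p_j). \tag{5}$$

Each $f_{ij}+h_{ij}$ is non-decreasing and $|\rho|\le W/4$, so this is a repair of width $W/2$. In particular, $\delta\le\delta_{\rm add}\le W/2$.

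### 4.2 Quadratic formulation

Index the $MT$ pieces by $u=(j,t)$. Let $s_u(\mathbf p)$ equal $-1$ for $p_j\le\tau_{j,t-1}$, equal $1$ for $p_j\ge\tau_{jt}$, and be affine in between. Put $w_u=\tau_{jt}-\tau_{j,t-1}$ and $d_{iu}=f_{ij}(\tau_{jt})-f_{ij}(\tau_{j,t-1})$ for $i\neq j$. Summing over the pieces of product $j$, we have

$$p_j=\text{const}+\tfrac12\sum_uw_us_u,\qquad f_{ij}(p_j)=\text{const}+\tfrac12\sum_ud_{iu}s_u .$$

Call $(u,v)$ a *cross pair* if $u$ and $v$ belong to different products $i$ and $j$. Define the symmetric matrix $H$ by $H_{uv}=-(w_ud_{iv}+w_vd_{ju})/8$ on cross pairs and $H_{uv}=0$ elsewhere. Substitution into (1) gives

$$\ell=\mathrm{sep}-\mathbf s^\top H\mathbf s. \tag{6}$$

### 4.3 A repair that competes with all supermodular functions

We optimize over diagonal matrices $D_1,D_2$ and symmetric matrices $R$ supported on cross pairs:

$$\begin{array}{ll}\text{Minimize}&\operatorname{tr}D_1+\operatorname{tr}D_2\\ \text{subject to}&-D_1\preceq R\preceq D_2,\\ &R_{uv}\ge H_{uv}\quad\text{on cross pairs.}\end{array} \tag{7}$$

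Every feasible point gives a repair $\rho=\mathbf s^\top R\mathbf s$ with $a=\operatorname{tr}D_1$ and $b=\operatorname{tr}D_2$. Indeed, $\ell+\rho=\mathrm{sep}+\mathbf s^\top(R-H)\mathbf s$ is supermodular because each $s_u$ is non-decreasing in its price. The zero diagonal of $R$ forces $D_1,D_2\succeq0$, so the bounds on $\rho$ follow from $|s_u|\le1$. Note that $R$ may have negative entries. Weakening some substitution effects is what allows cancellation.

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Taking multipliers $X$ for $D_2-R\succeq0$ and $Y$ for $D_1+R\succeq0$ gives the dual of (7):

$$\begin{array}{ll}\text{Maximize}&\langle H,X-Y\rangle\\ \text{subject to}&X,Y\text{ are correlation matrices},\\ &X_{uv}\ge Y_{uv}\quad\text{on cross pairs.}\end{array} \tag{8}$$

The constraints in (8) are those under which Gaussian rounding of $X$ gives every supermodular function at least the expected value it has under $Y$. Each dual solution therefore yields a lower bound on $\delta$.

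**Lemma 4.** *If $(X,Y)$ is feasible for (8) and $0<\theta<1$, then*

$$\frac2\pi\sum_{u,v}H_{uv}\big[\arcsin(\theta X_{uv})-\arcsin(\theta Y_{uv})\big]\le T^2\delta .$$

The nonlinear terms of the arcsine could be very negative, because $\delta$ does not limit the strength of substitution. At an optimal dual solution, however, only entries with $H_{uv}=R_{uv}$ contribute, and $R$ is controlled by (7).

**Proposition 5.** *The optimal value of (7) is at most $\kappa T^2\delta$, where $\kappa=3\pi/(6\sqrt3-2\pi)<2.294$.*

Every repair has width at least $\delta$. Thus (7) also estimates $\delta$ within a factor $\kappa T^2$, although $\delta$ is defined through functions with $K^M$ free values.

### 4.4 A repair for many nonlinear pieces

For large $T$ we use a second program. Let

$$m_i=\frac{2p_i-P_{i1}-P_{iK}}{P_{iK}-P_{i1}}\in[-1,1],$$

and let $\mathbf e\in\{0,1\}^{MK}$ have $e_{jk}=1$ exactly when $p_j=P_{jk}$. The variables are $\lambda,\mu\in\mathbb R^M$ and $B\in\mathbb R^{M\times MK}$ with $B_{i,ik}=0$:

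$$\begin{array}{ll}\text{Minimize}&\sum_i\lambda_i+\sum_j\mu_j\\[2pt] \text{subject to}&\begin{pmatrix}\operatorname{diag}\lambda&B\\B^\top&(\operatorname{diag}\mu)\otimes I_K\end{pmatrix}\succeq0,\\[8pt] &\Delta^{ij}_{kl}(\ell+\mathbf m^\top B\mathbf e)\ge0\quad(i<j;\ k,l<K).\end{array} \tag{9}$$

The last constraints are linear in $B$. Testing the matrix on $(\mathbf m,\pm\mathbf e)$ shows that $2|\mathbf m^\top B\mathbf e|$ is at most the objective. Hence $\rho=\mathbf m^\top B\mathbf e$ is a repair whose width is the objective value.

**Proposition 6.** *The optimal value of (9) is at most $21.4\sqrt K\,\delta_{\rm add}$.*

### 4.5 The complete algorithm

---
**Algorithm 1** Repair and cut

**Input:** An instance of (1).
**Output:** $\hat{\mathbf p}$ and $U\ge\ell^*$ satisfying (3).

1. Compute $\gamma=\max_{i,j,k,l}(-\Delta^{ij}_{kl}\ell)$. If $\gamma\le0$, take the zero repair and go to step 4.
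2. Find rational feasible points of (7) and (9), each within $\gamma/1000$ of the optimal value.
3. Among the two resulting repairs and (5), take one of least width.
4. Return $\hat{\mathbf p}$ and $U$ from Proposition 3.
---

Steps 1–3 use only the candidate prices and the cross effects. When costs, own-price effects or external variables change, only the minimum cut has to be repeated.

## 5 Comparison and lower bounds

The comparisons in this section are theoretical. We report no numerical experiments.

### 5.1 Comparison with termwise linearization

In [13], the objective is written as $-\ell=\mathbf x^\top A\mathbf x+(\text{affine})$. For $i\ne j$, the entry of $A$ indexed by $(i,k),(j,l)$ is $-(P_{i,k+1}-P_{ik})(f_{ij}(P_{j,l+1})-f_{ij}(P_{jl}))$, and the other entries are zero. Let $A^+$ be its positive part. For a matrix $\Gamma$ with entries in $[0,1]$, their method maximizes the majorant

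$$\ell_\Gamma=\ell+\sum_{u,v}A^+_{uv}\big[x_ux_v-\Gamma_{uv}(x_u+x_v-1)\big].$$

Their guarantee is proved for $\Gamma\equiv1/2$, and later iterations adjust $\Gamma$.

**Proposition 7.** *For each prime $M\equiv1\pmod4$, there is an instance with $K=2$ and positive linear demand such that:*

1. *Algorithm 1 has $U-\ell(\hat{\mathbf p})\le4.6M^{3/2}$, whereas $W/2=M(M-1)$.*
2. *For $\Gamma\equiv1/2$, every maximizer of $\ell_\Gamma$ loses at least $\frac14M(M-1)-M^{3/2}$.*
3. *For every $\Gamma$, we have $\max\ell_\Gamma-\ell^*\ge\frac34M(M-1)-M^{3/2}$.*

### 5.2 Limits of polynomial-time algorithms

The next result uses the Unique Games Conjecture (UGC). A proof of it was announced in 2026 (see [23, §8.3.1]), but we keep it as an explicit hypothesis. Call an algorithm *certifying* if it always returns prices $\hat{\mathbf p}$ and a number $U\ge\ell^*$.

**Proposition 8.** *Assume the UGC and P ≠ NP.*

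1. *For any constant $c<1$, no polynomial-time algorithm guarantees $\ell^*-\ell(\hat{\mathbf p})\le cW/2$, even for $K=2$ and linear demand. Hence none guarantees error $c\delta$.*
2. *Let $\nu=\max_{\mathbf p,\mathbf p'}[\ell(\mathbf p)+\ell(\mathbf p')-\ell(\mathbf p\vee\mathbf p')-\ell(\mathbf p\wedge\mathbf p')]$. No certifying polynomial-time algorithm guarantees $U-\ell(\hat{\mathbf p})\le C\nu$ with a constant $C$, even for $K=2$.*
3. *Fix a power of two $K\ge4$. If a certifying polynomial-time algorithm guarantees $U-\ell(\hat{\mathbf p})\le C\delta_{\rm add}$ for this $K$, then $1+2C\ge\sqrt{(K-1)/(2\ln 2K)}$.*

Under these assumptions, the constant in the first term of (3) is optimal. The second term is optimal within a factor 2.3 when $T=1$, and $\delta$ cannot be replaced by the worst violation of a single inequality. The third is optimal for certifying algorithms within a factor $O(\sqrt{\log K})$.

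## 6 Conclusion

We have shown that network flow remains accurate when the profit of an additive demand model is close to a supermodular function. After a semidefinite repair, one minimum cut has error at most $2.3T^2\delta$, and its guarantee is never weaker than that of [13]. The best constant for linear cross effects remains open. For general cross effects, we do not know whether the factor $O(\sqrt K)$ is attainable with $\delta$ in place of $\delta_{\rm add}$.

# Appendix

### Proof of Proposition 3

By (4), $-(\ell+\rho)$ is a quadratic in $\mathbf x$ with non-positive quadratic coefficients. Price vectors correspond to the binary vectors with $x_{i,k+1}\le x_{ik}$. Minimizing such a quadratic under these constraints is a minimum cut problem [13, §4.2]. Let $\hat{\mathbf p}$ be the resulting maximizer of $\ell+\rho$, and put $U=\ell(\hat{\mathbf p})+\rho(\hat{\mathbf p})+a$. For every $\mathbf p$,

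$$\ell(\mathbf p)\le\ell(\mathbf p)+\rho(\mathbf p)+a\le U\le\ell(\hat{\mathbf p})+a+b.\qquad\square$$

### Proof of Lemma 4

Fix a supermodular $F$ and select one piece $u_i=(i,t_i)$ of each product. Let $\mathbf z^X,\mathbf z^Y,\boldsymbol\xi$ be independent centered Gaussian vectors in $\mathbb R^M$ with covariances $(X_{u_iu_j})$, $(Y_{u_iu_j})$ and $I$. For $\Sigma\in\{X,Y\}$, define random prices by

$$p_i^\Sigma=\begin{cases}\tau_{i,t_i}&\text{if }\sqrt\theta\,z_i^\Sigma+\sqrt{1-\theta}\,\xi_i>0,\\ \tau_{i,t_i-1}&\text{otherwise.}\end{cases}$$

We first compare the expectations of $F$. Given $\mathbf z^\Sigma=\mathbf z$, the prices are independent, and product $i$ takes its upper price with probability $\phi(z_i)=\Phi(z_i\sqrt{\theta/(1-\theta)})$. Here $\Phi$ is the standard normal distribution function. Let $\tilde F$ be the multilinear extension of $F$ restricted to $\prod_i\{\tau_{i,t_i-1},\tau_{i,t_i}\}$, and put $\Psi(\mathbf z)=\tilde F(\phi(z_1),\dots,\phi(z_M))$. Then $\mathbb EF(\mathbf p^\Sigma)=\mathbb E\Psi(\mathbf z^\Sigma)$.

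For $i\ne j$, the derivative $\partial_i\partial_j\tilde F$ on $[0,1]^M$ is an average of mixed differences of $F$, so it is non-negative. Since $\phi'>0$, also $\partial_i\partial_j\Psi\ge0$. The function $\Psi$ is smooth with bounded first and second derivatives. For $\mathbf z(r)=\sqrt r\,\mathbf z^X+\sqrt{1-r}\,\mathbf z^Y$ and $0<r<1$, Gaussian integration by parts gives

$$\frac{d}{dr}\mathbb E\Psi(\mathbf z(r))=\frac12\sum_{i,j}(X_{u_iu_j}-Y_{u_iu_j})\,\mathbb E\,\partial_i\partial_j\Psi(\mathbf z(r))\ge0 .$$

The terms with $i=j$ vanish because both diagonals equal one. Thus $\mathbb EF(\mathbf p^X)\ge\mathbb EF(\mathbf p^Y)$, and consequently

$$\mathbb E\ell(\mathbf p^Y)-\mathbb E\ell(\mathbf p^X)\le\mathbb E(\ell-F)(\mathbf p^Y)-\mathbb E(\ell-F)(\mathbf p^X)\le\operatorname{osc}(\ell-F). \tag{10}$$

We next evaluate the left side using (6). The two price vectors have the same one-dimensional marginals, so the separable part cancels. For every unselected piece $u$, the variable $s_u$ is the same constant under both distributions. Quadratic terms containing such a variable therefore cancel too. For selected pieces with $i\ne j$, the Gaussian sign identity gives

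$$\mathbb E\,s_{u_i}(\mathbf p^\Sigma)s_{u_j}(\mathbf p^\Sigma)=\frac2\pi\arcsin(\theta\Sigma_{u_iu_j}).$$

Hence (10) reads

$$\frac2\pi\sum_{i\ne j}H_{u_iu_j}\big[\arcsin(\theta X_{u_iu_j})-\arcsin(\theta Y_{u_iu_j})\big]\le\operatorname{osc}(\ell-F).$$

Average over independent uniform choices of $t_1,\dots,t_M$. Each cross pair is selected with probability $1/T^2$, and $H$ vanishes on all other pairs. Taking the infimum over $F$ finishes the proof. $\square$

### Proof of Proposition 5

Program (7) is strictly feasible: take $R_{uv}=H_{uv}+1$ on cross pairs and large $D_1,D_2$. Program (8) is strictly feasible at $X=(I+\mathbf 1\mathbf 1^\top)/2$ and $Y=I$. By SDP duality, both attain a common optimal value $\omega\ge0$. For optimal solutions,

$$\omega=\langle H,X-Y\rangle\le\langle R,X-Y\rangle\le\operatorname{tr}D_2+\operatorname{tr}D_1=\omega .$$

Each term $(R_{uv}-H_{uv})(X_{uv}-Y_{uv})$ is non-negative, so all of them vanish. In other words,

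$$X_{uv}\ne Y_{uv}\ \Longrightarrow\ H_{uv}=R_{uv}. \tag{11}$$

Let $X^{\circ k}$ denote the entrywise power, and put $\Lambda_k=\langle H,X^{\circ k}-Y^{\circ k}\rangle$. Then $\Lambda_1=\omega$. By the Schur product theorem, $X^{\circ k}$ and $Y^{\circ k}$ are correlation matrices. Using (11) and $-D_1\preceq R\preceq D_2$, we obtain

$$\Lambda_k=\langle R,X^{\circ k}\rangle-\langle R,Y^{\circ k}\rangle\ge-\operatorname{tr}D_1-\operatorname{tr}D_2=-\omega .$$

Write $\arcsin x=\sum_{k\ge1}a_kx^k$, where $a_1=1$ and all $a_k\ge0$. Lemma 4 gives

$$T^2\delta\ge\frac2\pi\sum_{k\ge1}a_k\theta^k\Lambda_k\ge\frac2\pi\Big(\theta-\sum_{k\ge2}a_k\theta^k\Big)\omega=\frac2\pi(2\theta-\arcsin\theta)\,\omega .$$

At $\theta=\sqrt3/2$, the coefficient of $\omega$ is $\frac2\pi(\sqrt3-\frac\pi3)=1/\kappa$. $\square$

### Proof of Proposition 6

We use Grothendieck's inequality with Krivine's bound $K_G<1.783$ [16]. It states that, for any real matrix $C$ and vectors $\mathbf x_a,\mathbf y_b$ of norm at most one,

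$$\sum_{a,b}C_{ab}\langle\mathbf x_a,\mathbf y_b\rangle\le K_G\max_{\sigma_a\in\{\pm1\}}\sum_b\Big|\sum_a\sigma_aC_{ab}\Big| .$$

Let $F$ be admissible for $\delta_{\rm add}$. Put $G=F-\ell$ and $\eta=\operatorname{osc}G$. We can write

$$G=\mathrm{sep}+\sum_{i\ne j}m_ir_{ij}(p_j).$$

Adding constants to the $r_{ij}$ changes only the separable part, so assume $r_{ij}(P_{jK})=-r_{ij}(P_{j1})=:\beta_{ij}$. Adding $\frac12(\beta_{ji}-\beta_{ij})m_j$ to every $r_{ij}$ preserves this normalization and leaves the sum unchanged. We may therefore also assume $\beta_{ij}=\beta_{ji}$.

Define the seminorm

$$N(r)=\max_{\sigma\in\{\pm1\}^M,\ \mathbf p,\mathbf p'\in\mathcal P}\ \sum_{i\ne j}\sigma_i\big(r_{ij}(p_j)-r_{ij}(p_j')\big).$$

We claim that $N(r)\le6\eta$. Put $\tilde r_{ij}=r_{ij}+\beta_{ij}m_j$. For a partition $(I,J)$ of the products, let $G(\sigma,\mathbf p)$ be the value of $G$ when $m_i=\sigma_i$ on $I$ and the prices on $J$ are those of $\mathbf p$. At this point $r_{ji}(p_i)=\beta_{ij}\sigma_i$ for $i\in I$. It follows that

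$$2\sum_{i\in I,j\in J}\sigma_i\big(\tilde r_{ij}(p_j)-\tilde r_{ij}(p_j')\big)=G(\sigma,\mathbf p)-G(-\sigma,\mathbf p)-G(\sigma,\mathbf p')+G(-\sigma,\mathbf p')\le2\eta .$$

A uniformly random partition has $i\in I$ and $j\in J$ with probability $1/4$, so $N(\tilde r)\le4\eta$. The functions $\tilde r_{ij}-r_{ij}=\beta_{ij}m_j$ are affine, so their seminorm is attained at extreme prices. There they equal $\tilde r_{ij}/2$. Hence $N(\tilde r-r)\le2\eta$, and the triangle inequality proves the claim.

Now set $B_{i,jk}=r_{ij}(P_{jk})$ for $i\ne j$. The function $\ell+\mathbf m^\top B\mathbf e$ differs from $F$ by a separable function, so the linear constraints of (9) hold. For this fixed $B$, the problem in $(\lambda,\mu)$ is strictly feasible. By duality its optimal value is

$$\max\Big\{2\sum_{i,j,k}B_{i,jk}\langle\mathbf x_i,\mathbf y_{jk}\rangle\ \Big|\ \|\mathbf x_i\|=1\ \forall i,\ \ \sum_k\|\mathbf y_{jk}\|^2=1\ \forall j\Big\}.$$

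Fix maximizing vectors and put $t_{jk}(\sigma)=\sum_i\sigma_iB_{i,jk}$. Apply Grothendieck's inequality to the matrix $(B_{i,jk}\|\mathbf y_{jk}\|)$, and use $\sum_k\|\mathbf y_{jk}\|\le\sqrt K$. The value is at most

$$2K_G\sqrt K\,\max_\sigma\sum_j\max_k|t_{jk}(\sigma)| .$$

Since $t_{j1}=-t_{jK}$, we have $\max_k|t_{jk}|\le\max_kt_{jk}-\min_kt_{jk}$. The sum over $j$ is thus at most $N(r)$. The value of (9) is therefore at most $12K_G\sqrt K\,\eta\le21.4\sqrt K\,\eta$. Take the infimum over $F$. $\square$

### Proof of Theorem 2

If $\gamma\le0$, then $\ell$ is supermodular by (4), and the output is exact. Suppose $\gamma>0$. For any supermodular $F$, every mixed difference satisfies $-\Delta\ell\le\Delta(F-\ell)\le2\operatorname{osc}(\ell-F)$. Hence $\gamma\le2\delta$.

By Propositions 5 and 6, the repairs from step 2 have widths at most

$$2.294\,T^2\delta+0.002\,\delta\le2.3\,T^2\delta\qquad\text{and}\qquad21.4\sqrt K\,\delta_{\rm add}+0.002\,\delta\le22\sqrt K\,\delta_{\rm add}.$$

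Together with (5) and Proposition 3, this proves (3).

It remains to check that step 2 takes polynomial time. Each program has a strictly feasible rational point of polynomial bit length. For (7), take $R_{uv}=H_{uv}+1$ on cross pairs. For (9), take $B_{i,jk}=L\,m_j(P_{jk})$ for $i\ne j$, with $L$ large enough that every linear constraint has slack at least one. In both cases choose the diagonal variables to give diagonal dominance with margin one.

Add the constraint that the objective exceeds its value at this point by at most one. The feasible region then contains a known ball of radius $2^{-\mathrm{poly}}$. It lies in a ball of radius $2^{\mathrm{poly}}$, because the diagonal variables are non-negative with bounded sum and the $2\times2$ minors bound the other variables. Separation takes polynomial time. Under these conditions the ellipsoid method [10] finds a rational feasible point within any prescribed additive error, in time polynomial in the input length and the bit length of that error. $\square$

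### Proof of Proposition 7

Let $C_{ij}$ be the Legendre symbol of $i-j$ modulo $M$. This Paley matrix is symmetric, with $C\mathbf 1=0$ and $C^2=MI-\mathbf 1\mathbf 1^\top$. Let $\mathbf h$ have one zero entry, $(M-1)/2$ entries $M/4$, and $(M-1)/2$ entries $-M/4$. Take prices $\{1,3\}$, zero costs, and

$$q_i=8M+h_i-2Mp_i+\sum_jC_{ij}p_j .$$

Put $s_i=p_i-2\in\{\pm1\}$. Since $C\mathbf p=C\mathbf s$, we have $q_i\ge8M-M/4-6M-M>0$. Using $p_i^2=4s_i+5$ and dropping a constant from all profits,

$$\ell=\mathbf h^\top\mathbf s+\mathbf s^\top C\mathbf s .$$

Because $|\mathbf s^\top C\mathbf s|\le M^{3/2}$, we get $\delta\le2M^{3/2}$ and $|\ell^*-\frac14M(M-1)|\le M^{3/2}$. Also $A=-4C$, so $W=2M(M-1)$. Theorem 2 gives part 1.

For $\Gamma\equiv1/2$, the bracket in the definition of $\ell_\Gamma$ equals $(1+s_is_j)/4$. Thus

$$\ell_\Gamma=\text{const}+\mathbf h^\top\mathbf s-\mathbf s^\top L\mathbf s,\qquad L=\tfrac12(MI-\mathbf 1\mathbf 1^\top-C).$$

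Here $L\mathbf 1=0$, and the eigenvalues of $L$ on $\mathbf 1^\perp$ are at least $(M-\sqrt M)/2$. If the minority sign of $\mathbf s$ occurs $k\ge1$ times, then

$$\mathbf s^\top L\mathbf s\ge\tfrac12(M-\sqrt M)\cdot4k(1-k/M)\ge(M-\sqrt M)k .$$

Flipping these $k$ signs removes this penalty and lowers $\mathbf h^\top\mathbf s$ by at most $Mk/2$. Since $M\ge5$, it strictly increases $\ell_\Gamma$. Every maximizer is therefore $\mathbf s=\pm\mathbf 1$, where $\ell=0$. This gives part 2.

For any $\Gamma$, the values of $\ell_\Gamma$ at $\mathbf s=\mathbf 1$ and $\mathbf s=-\mathbf 1$ sum to $W$. Hence $\max\ell_\Gamma\ge M(M-1)$, which gives part 3. $\square$

### Proof of Proposition 8

With positive prices and zero costs, every function $\mathrm{sep}+\sum_{i\ne j}p_if_{ij}(p_j)$ is a profit of the form (1), because the $f_{ii}$ can supply any separable part. When $K=2$, all the $f_{ij}$ may be taken affine.

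*Part 1.* Let $\alpha$ be the independence number of a graph on $n$ vertices. Under the UGC, for every small $\varepsilon>0$ it is NP-hard to distinguish $\alpha\ge(1/2-\varepsilon)n$ from $\alpha\le\varepsilon n$ [15].

For each vertex $a$, create two products with prices $1+x_a$ and $1+y_a$ in $\{1,2\}$. Let

$$\ell=\sum_ax_a(1-y_a)-\sum_{(a,b):\,a\sim b}x_a(1-y_b),$$

where the second sum is over ordered adjacent pairs. Realize each quadratic monomial by one cross effect. The complementary terms are the $-x_ay_a$, so $W=n$.

For vertex sets $I,J$, let $\varphi(I,J)$ be $|I\cap J|$ minus the number of adjacent pairs in $I\times J$. Deleting one endpoint of each edge inside $I\cap J$ leaves an independent set, so $\varphi(I,J)\le\alpha$. Equality holds when $I=J$ is a maximum independent set. Since $\ell=\varphi(\{a:x_a=1\},\{b:y_b=0\})$, we have $\ell^*=\alpha$. An algorithm with error $cn/2$ would distinguish the two cases for $\varepsilon<(1-c)/4$. The statement about $\delta$ follows from $\delta\le W/2$.

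*Part 2.* In the same instance, the violation at $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ equals

$$\varphi(\{a:x_a>x_a'\},\{b:y_b<y_b'\})+\varphi(\{a:x_a<x_a'\},\{b:y_b>y_b'\}).$$

Thus $\nu\le2\alpha$, and the algorithm would return $U\in[\alpha,(1+2C)\alpha]$. For small $\varepsilon$, this again distinguishes the two cases.

*Part 3.* Put $d=K-1$. Let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_K\in\{\pm1\}^d$ be the rows of the Sylvester–Hadamard matrix with its constant column removed. A uniformly random row has unbiased, pairwise independent coordinates. Define

$$Q(\mathbf z)=\max_k|\langle\boldsymbol\sigma_k,\mathbf z\rangle|/d,$$

and let $\bar Q$ be its mean on $\{\pm1\}^d$. The sub-Gaussian maximal inequality gives $\bar Q\le\sqrt{2\ln(2K)/d}$.

Consider $n$ constraints on variables $m_i\in\{\pm1\}$. Constraint $j$ requires a $d$-tuple $\mathbf z_j(\mathbf m)$ of possibly negated variables to be one of the rows $\boldsymbol\sigma_k$. We use the theorem of Austrin and Mossel [3], in the form given in [2, Theorem 4.4 and the remark following it]. Under the UGC, for every small $\varepsilon>0$ it is NP-hard to distinguish the following cases:

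- Some assignment satisfies a fraction at least $1-\varepsilon$ of the constraints.
- Every assignment has $\frac1n\sum_jQ(\mathbf z_j(\mathbf m))\le\bar Q+\varepsilon$.

Create one product for each variable and one for each constraint, all with prices $\{1,\dots,K\}$. Interpret $m_i$ as the normalized price of Section 4.4, and set

$$\ell=\frac1{nd}\sum_{j=1}^n\langle\boldsymbol\sigma_{p_j},\mathbf z_j(\mathbf m)\rangle .$$

This has the required form because $m_i$ is affine in $p_i$.

In the first case, $U\ge\ell^*\ge1-2\varepsilon$. In the second, $|\ell|\le\frac1n\sum_jQ(\mathbf z_j(\mathbf m))$. The right side is convex in $\mathbf m$, so it is maximized at a sign vector, and $|\ell|\le\bar Q+\varepsilon$ everywhere. Comparing with $F=0$ gives $\delta_{\rm add}\le2(\bar Q+\varepsilon)$, and thus $U\le(1+2C)(\bar Q+\varepsilon)$. If $(1+2C)\bar Q<1$, the number $U$ distinguishes the cases for small $\varepsilon$. Therefore

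$$1+2C\ge1/\bar Q\ge\sqrt{(K-1)/(2\ln2K)}.\qquad\square$$
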